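# Finite-Time Boundary Control of a Timoshenko Beam in Supersonic Potential Flow, and a Polynomial Decay Barrier Below Mach One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boundary controllers for flow-induced vibrations are commonly designed with piston theory, which replaces the gas by a local damping and stiffness term. This work keeps the gas dynamics. A uniform Timoshenko beam, actuated by a force and a moment at its root, is coupled to a two-dimensional linearized potential flow running from the tip to the root. Let $U$ be the flow speed, $a$ the speed of sound, $c$ the shear wave speed and $L$ the length. The three speeds $U=a,\ a+c,\ |a-c|$ and two values of the tip damping are excluded. For $U>a$ and every positive gas density, we prove that the infimum of the times in which the beam can be brought permanently to rest is
$$T_*=\frac Lc+\frac{L}{\min\{c,\;U-a\}}.$$
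A time-periodic feedback that measures only the tip motion achieves rest in any time larger than $2T_*$, and it is input-to-state stable with respect to external loads. For $U<a$, in the panel model of the flow, no input gives decay of order $t^{-6-\delta}$, $\delta>0$, unless the initial state lies in a fixed hyperplane. The rate $t^{-6}$ is attained when the gas is light and the tip stiffness is nonzero. A polynomial barrier also holds for the Possio model of an isolated blade.

## I. Introduction

### A. Motivation

Wang and Wang [1] recently designed an output-feedback controller for an aero-engine blade under thermal and aerodynamic loads, with sensors at the tip and actuators at the root. Their aerodynamic load comes from piston theory [2]: the pressure at a point is a linear combination of the velocity and the slope of the blade at that point. The same approximation underlies the designs for membranes in [3] and for plates in [4].

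Piston theory is a high-Mach-number approximation, and it misses flutter mechanisms at low supersonic speeds [5]. In the potential flow that it approximates, the pressure depends on the past motion of other parts of the blade. The gas is then a second infinite-dimensional system with no actuator or sensor of its own, and it can excite a blade that has already been stopped. We ask whether root actuation can still eliminate the vibration, and how quickly.

### B. Boundary control of beams

Boundary stabilization of the Timoshenko beam goes back to [6], and controllability of a rotating beam was studied in [7]. Backstepping gives arbitrary decay rates in the presence of anti-damping [8], and a flatness-based design appears in [9]. For finitely many coupled transport equations actuated at one end, the control time in [10] is the sum of the longest travel times in the two directions. Backstepping was extended to ensembles of transport equations in [11].

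Our construction prescribes the tip motion and solves the equations in the space variable. This device is classical for local hyperbolic systems [12] and is also the basis of [9]. Formula (7) below represents the gas as an ensemble of transport processes, and $T_*$ has the form suggested by [10]. However, the coupling here is an unbounded operator, and the shear speed may lie inside the range of speeds of the ensemble.

### C. Beams and plates in potential flow

The integral formula for the unsteady supersonic pressure is classical [13]. The PDE theory of flow–plate systems provides well-posedness, reduction to a delay equation, and attractors [14], [15]. In three-dimensional subsonic flow, distributed damping gives convergence to the set of equilibria [16]. For two-dimensional subsonic flow, the Possio equation and the branch cut of the aerodynamic transfer function are treated in [17]. Memory is also known to obstruct control to rest in other equations [18]. We know of no earlier theorem giving null controllability, a minimal control time, or an optimal controlled decay rate for a boundary-actuated beam in a compressible potential flow.

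### D. Main Contribution

All results concern the linear model of Section II under Assumptions 1 and 2.

1) In contrast to [1], [3], [4], the pressure is computed from the flow equation, and the rotary inertia neglected in [1] is retained. In supersonic flow the coupled system is null controllable in every time $T>T_*$, with no smallness condition on the gas density (Theorem 1).

2) No time $T<T_*$ suffices (Theorem 1). Piston theory gives the time $2L/c$ at every Mach number. The time $T_*$ is larger whenever $U-a<c$, and it diverges as $U\downarrow a$.

3) The tip motion and the input determine the current state exactly, including the pressure that the gas has yet to exert (Theorem 2). This yields finite-time stabilization by output feedback (Theorem 3).

4) In subsonic flow, exponential stabilization is impossible for the panel model, whatever the controller. For a light gas and nonzero tip stiffness, the best decay exponent of the state norm is exactly $6$. For the Possio model we prove a polynomial barrier on the joint decay of the state and the pressure (Theorem 4).

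Thermal loads are treated as external disturbances. The heat equation and the disk dynamics of [1] are not part of our plant.

### E. Organization

Section II sets up the model. Sections III–V treat supersonic flow, and Section VI treats subsonic flow. Section VII evaluates $T_*$ for a steel blade, and Section VIII concludes. The longer proofs are in the Appendix.

### F. Notation

- $\nabla=(\partial_x,\partial_t)$, $e_1=(1,0)^T$, and $1_A$ is the indicator of a set $A$.
- The symbol $*$ denotes convolution in $(x,t)\in\mathbb R^2$.
- $\|f\|_J$ is the $L^2$ norm of a signal or a distributed load over the time interval $J$.
- Constants $C$ may change from line to line and do not depend on the data.

## II. Timoshenko Beams in a Potential Flow

### A. Modeling

We scale the length to one and place the tip at $x=0$ and the root at $x=1$. With the beam equations and tip conditions of [1], the displacement $w$ and the rotation $\Phi$ satisfy
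$$\epsilon w_{tt}=(w_x-\Phi)_x-\varrho p+f_1,\tag{1}$$
$$\mu\Phi_{tt}=\Phi_{xx}+b^2(w_x-\Phi)+f_2,\tag{2}$$
$$(w_x-\Phi)(0,t)=-Q_1w(0,t)-Q_2w_t(0,t),\qquad \Phi_x(0,t)=f_3(t),\tag{3}$$
$$(w_x-\Phi)(1,t)=u_1(t),\qquad \Phi_x(1,t)=u_2(t).\tag{4}$$
The input is $u=(u_1,u_2)$ and the measurement is $y(t)=(w,\Phi)(0,t)$. The disturbance $f=(f_1,f_2,f_3)$ collects gust loads and thermal moments. The constant $\varrho$ is proportional to the gas density.

The gas occupies $z>0$. Its perturbation potential $\phi$ and normalized pressure $p$ obey
$$(\partial_t+U\partial_x)^2\phi=a^2(\phi_{xx}+\phi_{zz}),\qquad \phi_z|_{z=0}=d,\qquad p=-\tfrac1a(\partial_t+U\partial_x)\phi|_{z=0},\tag{5}$$
where the downwash is
$$d=(w_t+Uw_x)\,1_{(0,1)}(x).\tag{6}$$
This is the two-dimensional form of the panel coupling in [14], [15]. For $U>a$ it also describes an isolated thin blade, with $\varrho$ doubled, because the two faces do not communicate. For $U<a$ the isolated blade has a different model, considered in Section VI.

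Let $\tau=\sqrt\epsilon$ be the travel time of the shear wave.

**Assumption 1.** The constants $\epsilon,\mu,b,a,U,\varrho$ are positive, $\mu<\epsilon$, and $Q_2\ne\pm\tau$.

**Assumption 2.** $U\notin\{a,\ a+1/\tau,\ |a-1/\tau|\}$.

The inequality $\mu<\epsilon$ says that shear waves are slower than bending waves, as in ordinary materials. The constants $Q_1,Q_2$ may have either sign. Assumption 2 says that the acoustic speeds $U\pm a$ differ from $0$ and from $\pm1/\tau$.

### B. Reformulation

Let $s$ and $k$ be the symbols of $\partial_t$ and $\partial_x$. Put $\ell_v=s+vk$ and $\ell_\pm=\ell_{U\pm a}$. For an initially undisturbed gas, the Fourier–Laplace transform of (5) gives $\hat p=\ell_U\,\ell_+^{-1/2}\ell_-^{-1/2}\hat d$. When $\operatorname{Re}\ell_\pm>0$,
$$\ell_+^{-1/2}\ell_-^{-1/2}=\frac1\pi\int_0^\pi\frac{d\theta}{s+(U+a\cos\theta)k}.\tag{7}$$
Inverting the transform gives $p=Pd$, where
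$$Pd=(\partial_t+U\partial_x)(E*d),\qquad E(x,t)=\frac{1_{\{|x-Ut|<at\}}}{\pi\sqrt{a^2t^2-(x-Ut)^2}}.\tag{8}$$
Piston theory replaces $P$ by the identity. The symbol of $P$ is unbounded near the Mach lines $\ell_\pm=0$.

For $U>a$, define
$$\sigma=\frac1{U-a},\qquad \sigma_+=\frac1{U+a},\qquad \tau_*=\max\{\tau,\sigma\},\qquad T_*=\tau+\tau_*.\tag{9}$$
Then $E$ is supported in the cone $\{\sigma_+x\le t\le\sigma x\}$. We assume that the oncoming gas is undisturbed. A disturbance located in $x\ge0$ at time zero acts on the blade only within $\Delta=\{0<x<1,\ 0<t<\sigma x\}$. We therefore set $d=0$ for $t<0$ and write
$$p=Pd+g_0,\qquad g_0\in L^2(\Delta),\tag{10}$$
with $g_0$ extended by zero. This covers all Neumann-compatible flow data in $H^2\times H^1$ supported in $x\ge0$. For $U<a$ we always take $g_0=0$.

Put $q=(w,\Phi)^T$, $\Lambda=\operatorname{diag}(\tau,\sqrt\mu)$ and $\mathcal Bq=(-\Phi_x,\ b^2(w_x-\Phi))^T$. Then (1), (2) become
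$$\Lambda^2q_{tt}-q_{xx}=F,\qquad F=\mathcal Bq-\varrho e_1p+(f_1,f_2)^T.\tag{11}$$
The Riemann variables $\xi=\Lambda q_t+q_x$ and $\eta=\Lambda q_t-q_x$ satisfy
$$(\Lambda\partial_t-\partial_x)\xi=F,\qquad(\Lambda\partial_t+\partial_x)\eta=F.\tag{12}$$
The downwash is a linear combination of $\xi_1$ and $\eta_1$. The first tip condition reads
$$\eta_1(0,t)=\gamma\,\xi_1(0,t)+(\text{a linear function of }y(t)),\qquad\gamma=\frac{\tau+Q_2}{\tau-Q_2}\ne0.\tag{13}$$

### C. Well-posedness

The state of the beam is $Z=(q,q_t)\in\mathcal H=H^1(0,1)^2\times L^2(0,1)^2$.

**Definition 1.** A solution is a function $q$ with $Z\in C([0,\infty);\mathcal H)$ such that the pressure (10) belongs to $L^2((0,1)\times(0,T))$ for every $T$, and (1)–(4) hold weakly.

For $U>a$, the state of the gas at time $t_0$ is the *residual pressure*
$$g(t_0)(x,t)=\big[P(d\,1_{\{t<t_0\}})+g_0\big](x,t_0+t),\qquad 0<x<1,\ t>0.\tag{14}$$
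It is supported in $\overline\Delta$. The full state is $X=(Z,g)\in\mathcal X=\mathcal H\times L^2(\Delta)$. A solution restarted at $t_0$ is a solution with initial state $X(t_0)$.

Suppose $f=0$. If $q=0$ for all $t\ge T$, then (1) gives $p=0$ there, so $X(T)=0$. Conversely, a zero state stays zero under zero input. Thus reaching $X(T)=0$ means bringing the blade permanently to rest.

The next estimate shows that $P$ loses no regularity on downwashes produced by the beam.

**Lemma 1.** Let $R=(0,1)\times I$ with $I$ an interval. Let $\|\cdot\|_{\lambda,A}$ be the $L^2(A)$ norm after multiplication by $e^{-\lambda t}$. If $U>a$, the weight $e^{-\lambda x}$ may be used instead. Suppose that $\epsilon w_{tt}-w_{xx}=F_1$ in $R$, and let $d=(w_t+Uw_x)1_R$. Then
$$\|Pd\|_{\lambda,\mathbb R^2}\le C\big(\|\nabla w\|_{\lambda,R}+\lambda^{-1}\|F_1\|_{\lambda,R}+\lambda^{-1/2}\|\nabla w\|_{\lambda,\partial R}\big),\tag{15}$$
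with $C$ independent of $I$ and of $\lambda\ge1$.

**Lemma 2.** For every initial state and all $u,f\in L^2_{\rm loc}$, there is a unique solution. For each $T$, the quantities
$$\sup_{t\le T}\|X(t)\|,\qquad\|p\|_{(0,T)},\qquad\|y\|_{H^1(0,T)},\qquad\|\nabla q\|_{L^2(\{0,1\}\times(0,T))}$$
are bounded by $C_T(\|X(0)\|+\|u\|_{(0,T)}+\|f\|_{(0,T)})$. For $U<a$, and also for $\varrho=0$, this holds with $Z$ in place of $X$.

*Proof.* Both lemmas are proved in Appendix A. ∎

## III. State-Feedback Control

Throughout Sections III–V we assume $U>a$.

### A. Control design

In supersonic flow, the pressure at $x$ depends only on the motion upstream of $x$. The coupled system can therefore be integrated from the tip to the root. Let $\Sigma=(0,1)\times\mathbb R$. For $-\infty\le t_1<t_2\le\infty$, put
$$D(t_1,t_2)=\{(x,t)\in\Sigma:\ t_1+\tau_*x<t<t_2-\tau x\}.$$

**Lemma 3.** For $y\in H^1(\mathbb R)^2$ and $G\in L^2(\Sigma)^2$, there is a unique $q\in H^1(\Sigma)^2$ with $Pd\in L^2(\Sigma)$ that satisfies
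$$\Lambda^2q_{tt}-q_{xx}=\mathcal Bq-\varrho e_1Pd+G\ \text{ in }\Sigma,\qquad q(0,\cdot)=y,\tag{16}$$
and (3) with $f_3=0$. Here $d$ is given by (6) for all $t\in\mathbb R$. Moreover:

1) $\nabla q(1,\cdot)\in L^2(\mathbb R)$, $Z\in C(\mathbb R;\mathcal H)$, and the states $X(t)$, defined by (14) with $g_0=0$, depend boundedly on $(y,G)$.

2) If $y=0$ on $(t_1,t_2)$ and $G=0$ on $D(t_1,t_2)$, then $q=0$ on $D(t_1,t_2)$.

**Lemma 4.** Let $q$ be a solution in the sense of Definition 1, with $f=0$ and any initial state and input. If $y=0$ on $(t_1,t_2)\subset(0,\infty)$, then $q=0$ on $D(t_1,t_2)$.

*Proof.* Both lemmas are proved in Appendix B. ∎

Write $q=\mathcal Sy$ for the solution of (16) with $G=0$. It is given by a convergent Neumann series. By Property 2 of Lemma 3, $\mathcal S$ extends to $y\in H^1_{\rm loc}(\mathbb R)^2$.

Fix $T=T_*+\delta$ with $\delta>0$. Choose a smooth $\chi$ with $\chi=0$ for $t\le\tau$ and $\chi=1$ for $t\ge\tau+\delta$. Given $X(0)$, let $q^{\rm f}$ be the free response, with $u=0$ and $f=0$, and let $y^{\rm f}$ be its tip motion. Define
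$$q^{\rm c}=-\mathcal S(\chi y^{\rm f}),\qquad \mathcal KX(0)=(w^{\rm c}_x-\Phi^{\rm c},\ \Phi^{\rm c}_x)(1,\cdot)\big|_{(0,T)}.\tag{17}$$

### B. Result of the state-feedback control

**Theorem 1.** Let Assumptions 1 and 2 hold, with $U>a$ and $f=0$.

1) For every $T>T_*$, the operator $\mathcal K:\mathcal X\to L^2(0,T)^2$ is bounded. The input $\mathcal KX(0)$, extended by zero, gives $X(t)=0$ for all $t\ge T$.

2) For every $T<T_*$, there is an initial state with $g_0=0$ for which no input in $L^2(0,T)^2$ gives $X(T)=0$.

*Proof.* By Lemma 3, $q^{\rm c}$ vanishes on $D(-\infty,\tau)$, which contains $(0,1)\times(-\infty,0]$. Its state at time zero is therefore zero. Hence $q=q^{\rm f}+q^{\rm c}$ is a solution with initial state $X(0)$, and its input on $(0,T)$ is (17).

The tip motion of $q$ is $(1-\chi)y^{\rm f}$, which vanishes for $t>\tau+\delta$. Lemma 4 gives $q=0$ for $t>\tau+\delta+\tau_*x$, and in particular for $t\ge T$. The input (17) depends only on $y^{\rm f}|_{(0,T+\tau)}$, so $\mathcal K$ is bounded by Lemmas 2 and 3. This proves Property 1.

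Property 2 is proved in Appendix C. ∎

**Remark 1.** Disturbances in the gas move downstream at speed at least $U-a$. So the whole column of gas above the blade is undisturbed from time $T+\sigma$ on.

**Remark 2.** If $\varrho=0$, or if $P$ is replaced by the identity, the proofs of Lemmas 3, 4 and Theorem 1 apply for every $U$, with state $Z$ and with $\tau_*=\tau$. The threshold is then $2\tau$. When $\sigma>\tau$, an arbitrarily small gas density raises it to $\tau+\sigma$.

## IV. State Observer

### A. Observer design

Fix $T>T_*$ and a bounded extension operator $\mathcal E:H^1(0,T)^2\to H^1(\mathbb R)^2$. Given $y$ and $u$ on $(0,T)$, proceed in two steps.

1) Compute $\hat q=\mathcal S\mathcal Ey$ and its state $\hat X(\tau_*)$.

2) Integrate the plant over $[\tau_*,T]$ from $\hat X(\tau_*)$, with input $u$ and $f=0$. Call the final state $\mathcal O(y,u)$.

### B. Exactness of the observer

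**Theorem 2.** Let Assumptions 1 and 2 hold, with $U>a$ and $T>T_*$. The operator $\mathcal O:H^1(0,T)^2\times L^2(0,T)^2\to\mathcal X$ is bounded. Every solution with $f=0$ satisfies $X(T)=\mathcal O(y,u)$.

*Proof.* Boundedness follows from Lemmas 2 and 3.

For $t\ge0$, the error $\tilde q=q-\hat q$ is a solution with $f=0$ whose tip motion vanishes on $(0,T)$. By Lemma 4, $\tilde q=0$ on $D(0,T)$. This set contains the nonempty strip $\tau_*<t<T-\tau$. By continuity, $\tilde Z(\tau_*)=0$.

Now consider the residual pressure of $\tilde q$ at time $\tau_*$. The initial residual pressure does not contribute, since $\tau_*\ge\sigma$. At a point $(x,t)$ with $x<1$ and $t>\tau_*$, the remaining term depends on the downwash at points $(x',t')$ with
$$\tau_*>t'\ge t-\sigma(x-x')>\tau_*-\tau_*(1-x')=\tau_*x'.$$
These points lie in $D(0,T)$. Hence $\tilde g(\tau_*)=0$, so $\hat X(\tau_*)=X(\tau_*)$. Uniqueness in Lemma 2 completes the proof. ∎

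## V. Output-Feedback Closed-Loop System

Let $t_n=nT$, and let the measurement be $y+e$ with noise $e\in H^1_{\rm loc}$. Take $u=0$ on $(0,T)$. For $n\ge1$, set
$$\hat X_n=\mathcal O\big((y+e)(t_{n-1}+\cdot),\ u(t_{n-1}+\cdot)\big),\qquad u(t_n+\cdot)=\mathcal K\hat X_n\ \text{ on }(0,T).\tag{18}$$
This controller is linear, causal and periodic, and it has finite memory.

**Theorem 3.** Let Assumptions 1 and 2 hold, with $U>a$ and $T>T_*$. The closed loop formed by the plant and (18) has the following properties.

1) It has a unique solution for all $X(0)\in\mathcal X$, $f\in L^2_{\rm loc}$ and $e\in H^1_{\rm loc}$.

2) With $J_t=(\max\{0,t-3T\},\,t)$,
$$\|X(t)\|\le C\big(1_{\{t<2T\}}\|X(0)\|+\|f\|_{J_t}+\|e\|_{H^1(J_t)}\big).\tag{19}$$

3) If $f=0$ and $e=0$, then the state and the input vanish for $t\ge2T$.

*Proof.* The input on each period is an $L^2$ function determined by the preceding period. So Property 1 follows from Lemma 2.

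Let $I_n=(t_{n-1},t_n)$. On $I_n$, subtract from the solution the response to $f$ with zero initial state and zero input. Theorem 2 and Lemma 2 then give
$$\|\hat X_n-X(t_n)\|\le C(\|f\|_{I_n}+\|e\|_{H^1(I_n)}).$$
By Theorem 1 and linearity, for $n\ge1$,
$$\|X(t_{n+1})\|\le C(\|\hat X_n-X(t_n)\|+\|f\|_{I_{n+1}}).$$
These two bounds control $X(t_{n+1})$ and $\hat X_{n+1}$. Lemma 2 now gives (19) on $[t_{n+1},t_{n+2})$. On $[0,2T)$, (19) follows from Lemma 2 and the boundedness of $\mathcal K$ and $\mathcal O$. Property 3 follows from the same two bounds. ∎

## VI. Subsonic Flow

For $U<a$, the support of $E$ contains the time axis in its interior, and the pressure has an algebraic tail. The two inputs can cancel the leading terms of this tail, but in general not all of them.

Besides the panel model (8), we consider an isolated blade. There the pressure vanishes off the blade, and the normal velocity of the gas is prescribed only on the blade. Inverting the symbol of $P$ gives the Possio equation [17], whose differentiated form is
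$$(\partial_t+U\partial_x)d=\big((\partial_t+U\partial_x)^2-a^2\partial_x^2\big)(E*p)\ \text{ in }\Sigma,\qquad \operatorname{supp}p\subset[0,1]\times[0,\infty).\tag{20}$$
To allow for the leading-edge singularity, fix $r\in(1,2)$. A *Possio trajectory* is a pair $Z\in C([0,\infty);\mathcal H)$, $p\in L^1_{\rm loc}([0,\infty);L^r(0,1))$ satisfying (20) and the time-integrated form of (1)–(3) with $f=0$. We impose no Kutta condition, so trajectories that satisfy one are included. Existence for this model is neither used nor claimed.

**Theorem 4.** Let Assumptions 1 and 2 hold, with $0<U<a$, $f=0$ and an initially undisturbed gas.

1) For the panel model, there is a closed hyperplane $\mathcal N\subset\mathcal H$ such that, for every $Z(0)\notin\mathcal N$ and every $u\in L^2_{\rm loc}$,
$$\int_0^\infty(1+t)^5\|Z(t)\|\,dt=\infty.$$

2) If $Q_1\ne0$, there is $\varrho_0>0$, depending on the other parameters, with the following property. For the panel model with $\varrho<\varrho_0$, every $Z(0)\in\mathcal H$ admits an input $u\in L^2(0,\infty)^2$ for which
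$$\|Z(t)\|\le C(1+t)^{-6}\|Z(0)\|.$$

3) There is a closed hyperplane $\mathcal N'\subset\mathcal H$ such that every Possio trajectory with $Z(0)\notin\mathcal N'$ satisfies
$$\int_0^\infty(1+t)^{10}\big(\|Z(t)\|+\|p(t)\|_{L^r}\big)dt=\infty.$$

*Proof.* See Appendix D. ∎

Property 1 applies to the input produced by any feedback, linear or nonlinear, as long as that input is locally square integrable. It excludes both exponential stabilization and null controllability.

## VII. Application

For the steel blade of [1], the length is $1$ m and the shear speed is $c=\sqrt{k'G/\rho}\approx2291$ m/s. Take $a=340$ m/s. Assumption 2 excludes the Mach numbers $1$, $5.74$ and $7.74$, the last two being rounded. Theorems 1 and 4 and Remark 2 give the following threshold times for control to rest.

| Mach number | $0.8$ | $1.2$ | $2$ | $3$ | $5$ |
|---|---|---|---|---|---|
| Potential flow (ms) | $\infty$ | $15.1$ | $3.38$ | $1.91$ | $1.17$ |
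| Piston theory (ms) | $0.87$ | $0.87$ | $0.87$ | $0.87$ | $0.87$ |

The two models give the same time only above Mach $7.74$.

## VIII. Conclusion

For a Timoshenko beam in a two-dimensional potential flow directed toward the actuated root, and away from the excluded parameter values, Mach one separates finite-time stabilization from at best polynomial decay. Above it, the minimal control time is $T_*$, and tip measurements suffice for finite-time stabilization. Below it, the optimal decay exponent in the panel model is $6$ for a light gas and nonzero tip stiffness.

We have not treated the critical time $T=T_*$, the excluded speeds, or flow directed away from the actuators. The optimality of the settling time $2T_*$ and the attainable subsonic rate for a heavy gas also remain open.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* It suffices to estimate $Pz$ for $z=\xi_11_R$ and for $z=\eta_11_R$. By (12), for $v=-1/\tau$ or $v=1/\tau$ respectively,
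$$(\partial_t+v\partial_x)z=\tau^{-1}F_11_R+\sum_j\delta(x-x_j)h_j(t)+\sum_j\delta(t-t_j)\tilde h_j(x).\tag{A.1}$$
The sums run over the sides of $R$, and $h_j,\tilde h_j$ are constant multiples of the traces of $z$.

Take $(s,k)=(\lambda+i\omega,\ i\zeta)$ for the first weight and $(s,k)=(i\omega,\ \lambda+i\zeta)$ for the second. In both cases the weighted kernel $E$ is integrable and $\operatorname{Re}\ell_\pm>0$. Also $|\operatorname{Re}\ell|\ge\lambda/C$ for $\ell\in\{\ell_v,\ell_+,\ell_-\}$.

We have $\ell_U=(\ell_++\ell_-)/2$. Since $v\ne U\pm a$, the form $\ell_\mp$ is a fixed linear combination of $\ell_\pm$ and $\ell_v$. Hence the symbol of $P$ satisfies
$$|P(s,k)|^2\le\frac12\Big(\frac{|\ell_+|}{|\ell_-|}+\frac{|\ell_-|}{|\ell_+|}\Big)\le C\Big(1+\frac{|\ell_v|}{|\ell_+|}+\frac{|\ell_v|}{|\ell_-|}\Big).\tag{A.2}$$
Therefore
$$|P\hat z|^2\le C|\hat z|^2+C\sum_\pm\frac{|\ell_v\hat z|^2}{|\ell_v||\ell_\pm|}.$$
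The factor $(|\ell_v||\ell_\pm|)^{-1}$ is at most $C\lambda^{-2}$. By the Cauchy–Schwarz inequality, its integral in $\omega$ is at most $C/\lambda$. So is its integral in $\zeta$, because $v$ and $U\pm a$ are nonzero.

Now substitute the transform of (A.1) for $\ell_v\hat z$. Use the pointwise bound for $F_1$, the $\zeta$-integral for $h_j$, and the $\omega$-integral for $\tilde h_j$. Plancherel's theorem gives (15). ∎

*Lemma 2.* By causality we may assume that $u$ and $f$ vanish for large $t$. Use the weight $e^{-\lambda t}$. For a given $F$, consider the local problem $\Lambda^2q_{tt}-q_{xx}=F$ with (3), (4) and initial state $Z(0)$. It is uniquely solvable along characteristics, with $Z$ continuous in $\mathcal H$ and with $L^2$ boundary traces of $\nabla q$.

Suppose all data other than $F$ vanish. Each outgoing trace in (12) is then bounded by $e^{-\lambda\sqrt\mu}$ times the corresponding incoming trace, plus $C\lambda^{-1/2}\|F\|_{\lambda,R}$, where $R=(0,1)\times(0,\infty)$. The norms of $q$ are bounded by $\lambda^{-1}$ times those of $q_t$. For large $\lambda$, the boundary conditions therefore give
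$$\|q\|_{\lambda,R}+\|\nabla q\|_{\lambda,R}+\lambda^{-1/2}\|\nabla q\|_{\lambda,\partial R}\le C\lambda^{-1}\|F\|_{\lambda,R}.\tag{A.3}$$

By (A.3) and Lemma 1, the affine map
$$F\mapsto\mathcal Bq-\varrho e_1(Pd+g_0)+(f_1,f_2)^T$$
has Lipschitz constant at most $C/\lambda$. For large $\lambda$, its fixed point gives a solution. The map is causal, so it is also a contraction on each finite time interval. This gives uniqueness.

The estimates follow from those for the local problem. The bound on $g(t_0)$ follows from Lemma 1 with $I=(0,t_0)$. ∎

### B. Proofs of Lemmas 3 and 4

*Lemma 3.* The function $y$ and (3) determine Cauchy data $(q,q_x)(0,\cdot)\in H^1\times L^2$. For $F\in L^2(\Sigma)^2$, d'Alembert's formula solves $\Lambda^2q_{tt}-q_{xx}=F$ with these data. The Riemann variables belong to both $C([0,1];L^2(\mathbb R))$ and $C(\mathbb R;L^2(0,1))$.

For zero Cauchy data, integration along characteristics gives (A.3) with $R=\Sigma$ and the weight $e^{-\lambda x}$. By Lemma 1, the map $F\mapsto\mathcal Bq-\varrho e_1Pd+G$ is a contraction for large $\lambda$. This proves existence and uniqueness. Property 1 follows as well, with Lemma 1 on $I=(-\infty,t)$ bounding the residual pressure.

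For Property 2, note that $q$ and $Pd$ near $(x,t)$ depend only on $F$ and the Cauchy data near the set
$$\{(x',t'):\ 0\le x'\le x,\quad -\tau(x-x')\le t-t'\le\tau_*(x-x')\}.$$
If $(x,t)\in D(t_1,t_2)$, every point of this set satisfies $t_1+\tau_*x'<t'<t_2-\tau x'$. So the contraction preserves the closed subspace of functions $F$ vanishing on $D(t_1,t_2)$. Its fixed point lies in that subspace, and hence $q=0$ on $D(t_1,t_2)$. ∎

*Lemma 4.* We may assume $t_2<\infty$. For small $h>0$, choose $\chi_h\in C_c^\infty(t_1,t_2)$ equal to $1$ on $[t_1+h,t_2-h]$. The function $\chi_hq$ has zero Cauchy data at $x=0$. By Lemma 1, it solves (16) for some $G\in L^2(\Sigma)^2$.

Let $(x,t)\in D(t_1+h,t_2-h)$. Then $g_0$ vanishes near $(x,t)$. The pressure there depends only on the downwash at times near $[t-\sigma x,t]$, where $\chi_h=1$. Thus $G=0$ on $D(t_1+h,t_2-h)$. Apply Lemma 3 and let $h\to0$. ∎

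### C. Proof of Property 2 of Theorem 1

We first show that a blade which stays at rest must have stopped earlier near the tip. The argument uses the anti-locality of a half-order integral, a property familiar from fractional operators [19].

**Lemma 5.** Let $U>a$, $f=0$ and $g_0=0$. If a solution vanishes for $t\ge T$, then it vanishes on
$$\Omega=\{0<x<1,\ t>\max\{0,\ T-\sigma(1-x)\}\}.$$

*Proof.* Use the coordinates $\alpha=t-\sigma_+x$ and $\beta=\sigma x-t$. In them, $E$ is a positive multiple of $(\alpha\beta)^{-1/2}1_{\{\alpha,\beta>0\}}$, and
$$\partial_t+U\partial_x=a\sigma_+\partial_\alpha+a\sigma\partial_\beta.$$
The downwash is supported in $[0,1]\times[0,T]$. By (1), $Pd=0$ on $(0,1)\times(T,\infty)$.

Suppose that $d\neq0$ and that $\beta_0:=\min_{\operatorname{supp}d}\beta<\sigma-T$. The line $\beta=\beta_0$ meets $x=1$ at a time larger than $T$. It therefore contains a point $(\alpha_0,\beta_0)$ of the region $0<x<1$, $t>T$. Near this point, $E*d$ is constant along a direction transversal to the line, and it vanishes for $\beta<\beta_0$. Hence $E*d=0$ in a neighborhood of the point.

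We have $\alpha=(1-\sigma_+/\sigma)t-(\sigma_+/\sigma)\beta$. On the support of $d$ we have $t\le T$ and $\beta\ge\beta_0$. So this support lies in $\{\alpha\le\alpha_1\}$ for some $\alpha_1<\alpha_0$. Put
$$V(\alpha,\beta)=\int_{\beta_0}^\beta(\beta-\beta')^{-1/2}d(\alpha,\beta')\,d\beta'.$$
For almost every $\beta>\beta_0$, the function $V(\cdot,\beta)$ is integrable with compact support in $(-\infty,\alpha_1]$. For $\alpha>\alpha_1$, $E*d$ is a constant multiple of
$$\int(\alpha-\alpha')^{-1/2}V(\alpha',\beta)\,d\alpha',$$
which is analytic in $\alpha$.

For some $h>0$ and almost every $\beta\in(\beta_0,\beta_0+h)$, this function vanishes near $\alpha_0$, and hence for all $\alpha>\alpha_1$. Its expansion at infinity shows that all moments of $V(\cdot,\beta)$ vanish. Thus $V=0$ for $\beta<\beta_0+h$. The Abel transform is injective, so $d=0$ for $\beta<\beta_0+h$. This contradicts the definition of $\beta_0$.

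It follows that $d$, and with it $Pd$, vanishes on $\{\beta<\sigma-T\}\supset\Omega$. Since $\Omega$ is convex, $w=\psi(x-Ut)$ there for some function $\psi$. Eliminating $\Phi$ from (1), (2) with $p=0$ gives
$$(\epsilon U^2-1)(\mu U^2-1)\psi''''+b^2\epsilon U^2\psi''=0.$$
This is a nontrivial linear ODE, and $\psi$ vanishes on a half-line. Hence $w=0$ on $\Omega$. Then (1) gives $\Phi_x=0$, and (2) gives $\mu\Phi_{tt}+b^2\Phi=0$. Since $\Phi=0$ for $t\ge T$, it vanishes on $\Omega$. ∎

Now suppose that every state $(Z(0),0)$ can be steered to zero at time $T$. By Douglas's range inclusion lemma [20], the input can be chosen as a bounded linear function of $Z(0)$. We extend it by zero after $T$ and allow complex data.

Take the bounded sequence of initial states
$$w^n=\frac{e^{inx}}{2in},\qquad w^n_t=\frac{e^{inx}}{2\tau},\qquad\Phi^n=\Phi^n_t=0.$$
Then $\xi_1^n(x,0)=e^{inx}$. The controlled solutions vanish for $t\ge T$ and are bounded in all the norms of Lemma 2.

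Let $\vartheta_\pm=t/\tau\mp x$. For a sequence $z^n$ bounded in $L^2$, write $[z]_\pm$ for the weak limit of $z^ne^{-in\vartheta_\pm}$. We pass to a subsequence along which all the limits below exist. We need two facts.

*(i) Let $\mathcal V$ be a constant vector field with $\mathcal V\vartheta_\pm\ne0$. If $\mathcal Vz^n$ is bounded in $L^2$, then $[z]_\pm=0$.*

This follows from one integration by parts. By (12) and $\mu<\epsilon$, it gives $[\xi_2]_\pm=[\eta_2]_\pm=0$ and $[\eta_1]_-=[\xi_1]_+=0$. In particular, $[\Phi_x]_\pm=0$.

*(ii) There are constants $m_\pm$ with $[p]_\pm=m_\pm[d]_\pm$.*

With the weight $e^{-t}$, the operator $e^{-in\vartheta_\pm}Pe^{in\vartheta_\pm}$ has symbol $P(1+i\omega+in/\tau,\ i\zeta\mp in)$. By Assumption 2, $\ell_+/n$ and $\ell_-/n$ tend to nonzero imaginary constants. So the symbol converges pointwise to a constant $m_\pm$. With $\langle\omega,\zeta\rangle=1+|\omega|+|\zeta|$, both $|\ell_+|$ and $|\ell_-|$ lie between $n/(C\langle\omega,\zeta\rangle)$ and $Cn\langle\omega,\zeta\rangle$. By (A.2), the symbol is bounded by $C\langle\omega,\zeta\rangle$ uniformly in $n$. The adjoint operators therefore converge strongly on test functions, which proves (ii).

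Put $A=[\xi_1]_-$ and $B=[\eta_1]_+$. By (12), (i) and (ii), there are constants $\kappa_\pm$ such that
$$(\tau\partial_t-\partial_x)A=\kappa_-A,\qquad(\tau\partial_t+\partial_x)B=\kappa_+B.$$
The modulated sequences are bounded in the graph norms of these transport operators, so their traces converge weakly. Thus $A(x,0)=1$.

At $x=0$ the two phases agree, and $y^n$ is bounded in $H^1$. So (13) gives $B(0,t)=\gamma A(0,t)$. Consequently
$$A(0,t)\ne0\ \text{ for }0<t<\tau,\qquad B(x,t)\ne0\ \text{ for }\tau x<t<\tau+\tau x.$$

Since $B=0$ for $t>T$, we obtain $T\ge2\tau$. By Lemma 5, $A(0,t)=0$ for $t>\max\{0,T-\sigma\}$, so $T\ge\tau+\sigma$. Hence $T\ge T_*$. ∎

### D. Proof of Theorem 4

**The pressure tail.** Put $a_0=\sqrt{a^2-U^2}$ and $\nu(\theta)=(U+a\cos\theta)/a_0^2$. The cone $|x-Ut|<at$ is the set where $t+\nu x>0$ for all $\theta$. Inside it,
$$E(x,t)=\frac1{\pi^2a_0}\int_0^\pi\frac{d\theta}{t+\nu x}.$$
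So the convolution kernels of (8) and of the right side of (20) have, inside the cone, the form
$$K(x,t)=c_0\int_0^\pi\frac{W(\theta)\,d\theta}{(t+\nu x)^m},\qquad c_0\ne0.\tag{D.1}$$
For (8), $m=2$ and $W=1+U\nu=a(a+U\cos\theta)/a_0^2$. For (20), $m=3$ and $W=(1+U\nu)^2-a^2\nu^2=a^2\sin^2\theta/a_0^2$. In both cases $W>0$ on $(0,\pi)$.

For a real function $v$ supported in $[0,1]\times[0,\infty)$, define
$$\bar v=\int_0^\infty v\,dt,\qquad M_n[v](\nu)=\iint(t+\nu x)^nv\,dx\,dt,\qquad L_{jn}[v]=\int_0^\pi W\nu^jM_n[v]\,d\theta.$$
Here $M_n[v]$ is a polynomial in $\nu$ of degree at most $n$. Its coefficient of $\nu^n$ is $\int_0^1x^n\bar v\,dx$.

Let $h=4/(a-U)=4\max|\nu|$ and fix an integer $N\ge0$. For large $t_0$, $t\in[t_0,t_0+1]$ and $0<x<1$, we claim that
$$K*(v1_{\{t<t_0-h\}})(x,t)=\sum_{j+n\le N}c_{jn}L_{jn}[v]\,x^jt^{-m-j-n}+\mathcal R,\tag{D.2}$$
where all $c_{jn}\ne0$ and
$$|\mathcal R|\le Ct_0^{-m-N-1}\int_0^\infty(1+t')^{N+1}\|v(t')\|_{L^1}dt'+C\int_{t_0/2}^{t_0}\frac{\|v(t')\|_{L^1}}{(1+t_0-t')^2}\,dt'.\tag{D.3}$$

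Indeed, (D.1) applies to $K(x-x',t-t')$ for $t'<t_0-h$, and its denominator is $(t+\nu x-(t'+\nu x'))^m$. For $t'\le t_0/2$, expand to order $N$ in $(\nu x-t'-\nu x')/t$. The error is $O((1+t')^{N+1}t^{-m-N-1})$. For $t'>t_0/2$, each term of the expansion obeys this same bound. For $t_0/2<t'<t_0-h$, the kernel itself is $O((t-t')^{-2})$. Integrating against $v$ gives (D.2) and (D.3).

**Lemma 6.** Let $l=m+N-1$, and suppose that $\int_0^\infty(1+t)^l\|v(t)\|_{L^1}dt<\infty$. Suppose also that, for every $\psi\in C_c^\infty((0,1)^2)$, the function $t_0\mapsto\langle K*v,\psi(\cdot,\cdot-t_0)\rangle$ is integrable at infinity against $t_0^l\,dt_0$. Then $\int_0^1x^n\bar v\,dx=0$ whenever $2n\le N$.

*Proof.* The kernel $K$ is a derivative of $E$, and $E(\cdot,t)$ is a probability density. So the part of $v$ with $t>t_0-h$ contributes at most $C\int_{t_0-h}^{t_0+1}\|v\|_{L^1}$ to the pairing. This bound and (D.3) are integrable against $t_0^l\,dt_0$. The sum in (D.2), paired with the translate of $\psi$, is therefore integrable too.

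Suppose that some $L_{jn}[v]$ with $j+n\le N$ is nonzero, and let $i$ be the least such value of $j+n$. The polynomial $\sum_{j+n=i}c_{jn}L_{jn}[v]x^j$ is then nonzero. For a suitable $\psi$, the paired sum is asymptotic to a nonzero multiple of $t_0^{-m-i}$. Since $l-m-i\ge-1$, this contradicts integrability.

Thus, for $2n\le N$, the polynomial $M_n[v]$ is orthogonal to $1,\nu,\dots,\nu^n$ with respect to the positive measure $W\,d\theta$. Hence $M_n[v]=0$. ∎

**Static limits.** Let $\mathsf Hv(x)=\frac1\pi\,\mathrm{p.v.}\!\int_0^1\frac{v(x')}{x-x'}dx'$. The Fourier transform of $E(\cdot,t)$ is $\Theta(\zeta t)$, where $\Theta(z)=J_0(az)e^{-iUz}$. The functions $\Theta$ and $\Theta'$ are bounded and tend to zero at infinity. The primitive of $\Theta$ is bounded, and $\int_0^{\pm\infty}\Theta=\pm1/a_0$.

For $v\in L^1(0,\infty;L^r(0,1))$, dominated convergence gives, as $t\to\infty$,
$$E*v\to0,\qquad\partial_t(E*v)-v\to0,\qquad\partial_x\int_0^tE*v\,dt'\to-\frac1{a_0}\mathsf H\bar v,\tag{D.4}$$
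as distributions in $x$. If $v\in L^1(0,\infty;L^2)$, the first and third limits hold in $L^2$.

Below we write $Z(0)=(w_0,\Phi_0,w_1,\Phi_1)$.

**Property 1.** Suppose that $\int(1+t)^5\|Z\|\,dt<\infty$. By (1), the pairing of $p=Pd$ with $\psi(\cdot,\cdot-t_0)$ is bounded by $C\int_{t_0}^{t_0+1}\|Z\|$. Apply Lemma 6 with $v=d$, $m=2$ and $N=4$. Since $\bar d=U\bar w_x-w_0$,
$$U\int_0^1x^n\bar w_x\,dx=\int_0^1x^nw_0\,dx,\qquad n=0,1,2.\tag{D.5}$$

Integrate (1)–(3) over $(0,t)$, and let $t\to\infty$ along a sequence on which $Z(t)\to0$. By (D.4), $\int_0^tp\to-(U/a_0)\mathsf H\bar d$ in $L^2$. Hence $\int_0^tq\to\bar q$ in $H^2$, and
$$(\bar w_x-\bar\Phi)_x+\frac{\varrho U^2}{a_0}\mathsf H\bar w_x=-\epsilon w_1+\frac{\varrho U}{a_0}\mathsf Hw_0,\qquad\bar\Phi_{xx}+b^2(\bar w_x-\bar\Phi)=-\mu\Phi_1,\tag{D.6}$$
$$(\bar w_x-\bar\Phi+Q_1\bar w)(0)=Q_2w_0(0),\qquad\bar\Phi_x(0)=0.\tag{D.7}$$

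Write (D.5)–(D.7) as $\mathcal T\bar q=\mathcal JZ(0)$, where
$$\mathcal T:H^2(0,1)^2\to\mathbb R^3\times L^2(0,1)^2\times\mathbb R^2.$$
The operator $\mathcal T$ is a compact perturbation of $\bar q\mapsto(0,\bar q_{xx},0)$. It is therefore Fredholm of index $4-5=-1$. Choose a nonzero bounded functional $\mathcal L$ that annihilates its range. Then $\mathcal L\mathcal JZ(0)=0$.

It remains to check that $\mathcal L\mathcal J\ne0$. Suppose otherwise. Varying $w_1,\Phi_1$ shows that the $L^2$ components of $\mathcal L$ vanish. Varying $w_0\in C_c^\infty(0,1)$ then shows that its $\mathbb R^3$ component vanishes. The left sides of (D.7) map $H^2(0,1)^2$ onto $\mathbb R^2$, so the last component vanishes too. This is a contradiction. Take $\mathcal N=\ker\mathcal L\mathcal J$.

**Property 2.** Let $\mathcal Y$ be the Banach space of scalar loads with norm
$$\|G\|_{\mathcal Y}=\sup_{n\ge0}(1+n)^6\|G\|_{(n,n+1)}.$$
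Consider the beam in vacuum ($\varrho=0$) with $f=(G,0,0)$, and put $\mathcal A=\|Z(0)\|+\|G\|_{\mathcal Y}$.

*Step 1: a decaying trajectory.* By Remark 2, the unloaded beam has a bounded null control operator for some time $T_0$. On each interval of length $T_0$, apply it to the state at the start of the interval. The state at the end of the interval is then bounded by the load on that interval. By Lemma 2, this trajectory depends linearly on $(Z(0),G)$ and satisfies
$$\sup_{n\le t\le n+1}\|Z(t)\|+\|\nabla q\|_{L^2(\{0,1\}\times(n,n+1))}\le C(1+n)^{-6}\mathcal A.\tag{D.8}$$

*Step 2: correction of the moments.* Fix $\psi\in C_c^\infty(\tau,\tau+1)$ with integral one. For $\mathbf v\in\mathbb R^2$, the vacuum trajectory $\mathcal S(\psi\mathbf v)$ is smooth and has compact support in $t>0$. Its time integral solves the unloaded static equations with $\bar q(0)=\mathbf v$. Solving them gives
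$$\bar d=U\Big(\mathbf v_2-Q_1\mathbf v_1+\tfrac12b^2Q_1\mathbf v_1x^2\Big).$$
Since $Q_1\ne0$ and $U>0$, there are two such trajectories whose downwashes $d^0,d^1$ satisfy $\bar d^0=1$ and $\bar d^1=x^2-\frac13$. Then $M_0[d^0]=1$ and $M_0[d^1]=0$. The polynomial $M_1[d^1]$ has degree exactly one, because $\int_0^1x(x^2-\frac13)\,dx=\frac1{12}$.

Time derivatives of these trajectories are again trajectories, and $M_n[\partial_tv]=-nM_{n-1}[v]$. Adding a multiple of $d^0$ changes $M_0$ by any constant. For $n\ge1$, adding multiples of $\partial_t^nd^0$ and $\partial_t^{n-1}d^1$ changes $M_n$ by any polynomial of degree at most one, and leaves $M_0,\dots,M_{n-1}$ unchanged.

We use these corrections in order to make $M_0=0$, then $M_1=0$, and then $M_2$ and $M_3$ orthogonal to $1$ and $\nu$ with respect to $W\,d\theta$. Their coefficients are linear in $(Z(0),G)$ and bounded by $C\mathcal A$. The corrected trajectory still satisfies (D.8), and its downwash $d=d[Z(0),G]$ satisfies
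$$L_{jn}[d]=0\qquad\text{for }j+n\le3.$$

*Step 3: the fixed point.* For large $t_0$, split $d$ at time $t_0-h$. By (D.2) and (D.3) with $m=2$ and $N=3$, the earlier part contributes $O(t_0^{-6}\mathcal A)$ to $Pd$ on $(0,1)\times(t_0,t_0+1)$. The later part obeys the same bound in $L^2$, by (D.8) and Lemma 1 with $\lambda=1$ and $I=(t_0-h,t_0+1)$. Bounded values of $t_0$ are covered by Lemma 1 directly. Thus
$$\|Pd[Z(0),G]\|_{\mathcal Y}\le C_0(\|Z(0)\|+\|G\|_{\mathcal Y}),$$
with $C_0$ independent of $\varrho$.

For $\varrho<\varrho_0:=1/C_0$, the map $G\mapsto-\varrho Pd[Z(0),G]$ is a contraction on $\mathcal Y$. At its fixed point, the trajectory solves the coupled system, with input given by its root traces. Estimate (D.8) gives the stated decay and $u\in L^2(0,\infty)^2$.

**Property 3.** Suppose that the integral in the statement is finite. By (20), Lemma 6 applies with $v=p$, $m=3$ and $N=8$. Hence
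$$\int_0^1x^n\bar p\,dx=0,\qquad n=0,\dots,4.\tag{D.9}$$
Integrate (1)–(3) and (20) over $(0,t)$. Let $t\to\infty$ along a sequence on which these identities hold and $\|Z(t)\|+\|p(t)\|_{L^r}\to0$. By (D.4), we obtain $\bar q\in W^{2,r}(0,1)^2$, the conditions (D.7), and
$$(\bar w_x-\bar\Phi)_x-\varrho\bar p=-\epsilon w_1,\qquad\bar\Phi_{xx}+b^2(\bar w_x-\bar\Phi)=-\mu\Phi_1,\qquad a_0\mathsf H\bar p-U^2\bar w_x+\kappa=-Uw_0\tag{D.10}$$
on $(0,1)$, for some constant $\kappa$.

For $1<r<2$, the finite Hilbert transform maps $L^r(0,1)$ onto itself and has a one-dimensional kernel [21]. The left sides of (D.7), (D.9), (D.10) define an operator of $(\bar q,\bar p,\kappa)$. Up to compact terms it is triangular, and it is Fredholm of index $4+1+1-7=-1$.

Take a nonzero bounded functional that annihilates its range. Applied to the right sides, it gives a bounded functional on $\mathcal H$ that vanishes at $Z(0)$. Suppose this latter functional were zero. Varying $w_1,\Phi_1$ and $w_0\in C_c^\infty(0,1)$ would show that the three components of the annihilator acting on (D.10) vanish. The seven functionals on the left of (D.7), (D.9) are linearly independent, so the remaining components would vanish too. This is a contradiction. The kernel of the functional on $\mathcal H$ is the hyperplane $\mathcal N'$. ∎

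## References

[1] C. Wang and J. Wang, "Output-feedback boundary control of thermally and flow-induced vibrations in slender Timoshenko beams," arXiv:2503.21281, 2025.

[2] H. Ashley and G. Zartarian, "Piston theory—a new aerodynamic tool for the aeroelastician," *J. Aeronaut. Sci.*, vol. 23, 1956.

[3] A. Sezgin and M. Krstic, "Boundary backstepping control of flow-induced vibrations of a membrane at high Mach numbers," *J. Dyn. Syst. Meas. Control*, vol. 137, 2015.

[4] X. Huang and J. Wang, "Rapid boundary stabilization of two-dimensional elastic plates with in-domain aeroelastic instabilities," arXiv:2602.10567, 2026.

[5] V. V. Vedeneev, "Panel flutter at low supersonic speeds," *J. Fluids Struct.*, vol. 29, pp. 79–96, 2012.

[6] J. U. Kim and Y. Renardy, "Boundary control of the Timoshenko beam," *SIAM J. Control Optim.*, vol. 25, pp. 1417–1429, 1987.

[7] S. W. Taylor and S. C. B. Yau, "Boundary control of a rotating Timoshenko beam," *ANZIAM J.*, vol. 44, pp. E143–E184, 2003.

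[8] G. Chen, R. Vazquez, and M. Krstic, "Rapid stabilization of Timoshenko beam by PDE backstepping," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[9] S. Schmidt, N. Gehring, and A. Irscheid, "Flatness-based control of a Timoshenko beam," arXiv:2603.29490, 2026.

[10] J. Auriol and F. Di Meglio, "Minimum time control of heterodirectional linear coupled hyperbolic PDEs," *Automatica*, vol. 71, 2016.

[11] V. Alleaume and M. Krstic, "Ensembles of hyperbolic PDEs: Stabilization by backstepping," *IEEE Trans. Autom. Control*, vol. 70, 2025.

[12] T. Li, *Controllability and Observability for Quasilinear Hyperbolic Systems*. AIMS, 2010.

[13] I. E. Garrick and S. I. Rubinow, "Flutter and oscillating air-force calculations for an airfoil in a two-dimensional supersonic flow," NACA Report 846, 1946.

[14] I. Chueshov, I. Lasiecka, and J. T. Webster, "Attractors for delayed, non-rotational von Karman plates with applications to flow-structure interactions without any damping," *Comm. Partial Differential Equations*, vol. 39, pp. 1965–1997, 2014.

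[15] I. Chueshov, E. H. Dowell, I. Lasiecka, and J. T. Webster, "Mathematical aeroelasticity: A survey," arXiv:1512.07292, 2015.

[16] I. Lasiecka and J. T. Webster, "Feedback stabilization of a fluttering panel in an inviscid subsonic potential flow," arXiv:1506.05704, 2015.

[17] A. V. Balakrishnan, *Aeroelasticity: The Continuum Theory*. Springer, 2012.

[18] S. Ivanov and L. Pandolfi, "Heat equation with memory: Lack of controllability to rest," *J. Math. Anal. Appl.*, vol. 355, 2009.

[19] I. E. Segal and R. W. Goodman, "Anti-locality of certain Lorentz-invariant operators," *J. Math. Mech.*, vol. 14, 1965.

[20] R. G. Douglas, "On majorization, factorization, and range inclusion of operators on Hilbert space," *Proc. Amer. Math. Soc.*, vol. 17, 1966.

[21] F. G. Tricomi, *Integral Equations*. Interscience, 1957, Sec. 4.3; S. Okada and D. Elliott, "The finite Hilbert transform in $\mathcal L^2$," *Math. Nachr.*, vol. 153, 1991.
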